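# Holes per Layer: Sharp Capacity Bounds for ReLU Networks using Polyhedral Geometry

Claude

*Autonomous unpublished manuscript*

## Abstract

The size of a neural network limits the topology of the classes it can describe. Yang, Sang and Cremers bounded the Betti numbers of a class region of a ReLU network by a power of 3 in the numbers of neurons and classes. Ergen and Grillo later proved upper and lower bounds that differ in order of growth. We close this gap, including the leading constants. Fix the input dimension $d$ and the depth, let the widths $n_i$ grow, and put $\Pi\sim\prod_i n_i^d/d!$. With two classes, the largest $k$-th Betti number is asymptotic to $2^{-d}\binom{d-1}{k}\Pi$. With any number of classes, $\sum_k b_k/\binom{d-1}{k}\le(1+o(1))\Pi$, and every case of equality is asymptotically attained. Our construction also shows that the maximal number of linear regions is asymptotic to $\Pi$. For arbitrary input dimension we give a bound that does not depend on the number of classes. For deep networks of large constant width, it lowers the base 3 to 1.976.

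## 1 Introduction

A classifier can describe a class exactly only if its decision region has as many components and holes as the class does. The largest Betti numbers that an architecture can produce are therefore a measure of its capacity. This measure was introduced by Bianchini and Scarselli [1], and it was proposed as a guide to architecture selection in [12, 21].

We study it for fully connected ReLU networks with input dimension $d$, hidden widths $n_1,\dots,n_L$ and $c\ge2$ classes. Throughout,
$$N=\sum_{i=1}^L n_i,\qquad \Phi_d(n)=\sum_{j=0}^d\binom nj,\qquad \Pi=\prod_{i=1}^L\Phi_d(n_i).$$
The product $\Pi$ is the classical upper bound on the number of linear regions [18]. It turns out to be the right unit for every Betti number.

### 1.1 Our Contribution

a) We prove a bound for all architectures that is independent of $c$. It is smaller than the ReLU bound of Yang, Sang and Cremers [21] for every network with a hidden layer (Theorem 1).

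b) For fixed $d$ and large widths, we find the leading constant of the maximum of each Betti number with two classes. For the number of components, we find it for every $c$ (Theorem 2).

c) We prove a linear inequality that limits all Betti numbers together, and show that logarithmically many classes make it sharp (Theorem 2).

d) In the same regime, we determine the asymptotics of the maximal number of linear regions (Theorem 3).

## 2 Background

### 2.1 Cells and Regions

The *sign vector* of an input records whether each hidden pre-activation is positive, zero or negative. A *cell* is a nonempty set consisting of all inputs with a given sign vector. Cells are convex, and the network is affine on each of them. An *activation region* is a cell whose sign vector has no zero. A *linear region* is a connected component of the set of points near which the network is affine.

### 2.2 Homology and Morse Inequalities

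**Betti numbers.** We write $b_k(X)=\dim H_k(X)$, with coefficients in $\mathbb Q$ or $\mathbb F_2$. The theorems hold for both choices. Upper bounds are proved over $\mathbb F_2$, where Betti numbers are at least as large as over $\mathbb Q$. Lower bounds are proved over any field. Our sets are polyhedral subsets of $\mathbb R^d$, so only $0\le k\le d-1$ matters.

**Morse inequalities.** For a finite-dimensional chain complex $A$ in nonnegative degrees, put
$$\nu_k(A)=\sum_{i\le k}(-1)^{k-i}\dim H_i(A).$$
By the long exact sequence, $\dim H_k$ and $\nu_k$ are *subadditive*: the value on a filtered complex is at most the sum of the values on the successive quotients. See [13] for the standard topology used below.

### 2.3 Preliminary Results

For non-increasing widths, Theorem 2 of [21] bounds the $k$-th Betti number of a class region by
$$\sum_{p=0}^{\min(k,c-2)}\binom{c-1}{p+1}\left(3^{\,d+N+c-2-p}-1\right).\tag{1}$$

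The closest later work is that of Ergen and Grillo [5], which treats two classes. They prove $b_k=O((\prod n_i)^{d})$ for $k\in\{0,d-1\}$ and $b_k=O((\prod n_i)^{d^2})$ for the other $k$. Their lower bounds are exponential in $L$ but only linear in $n_L$.

For linear regions, Montúfar, Pascanu, Cho and Bengio [19] introduced the idea of folding the input with sawtooth functions. Serra, Tjandraatmadja and Ramalingam [20] improved their lower bound to $\Phi_d(n_L)\prod_{i<L}(\lfloor n_i/d\rfloor+1)^d$ for $n_i\ge3d$. For large widths this is smaller than $\Pi$ by a factor $(d^d/d!)^{L-1}$.

Several of our tools come from earlier work. The cell complex of a generic network was studied by Grigsby and Lindsey [10], and its dual cubical complex by Masden [16]. Its critical vertices were analyzed in [4, 11] and its face numbers in [6, 7]. Arrangements of many parallel families appear in [8]. Lemma 5 is a consequence of a theorem of Björner and Kalai [3]. Architecture-dependent bounds for smooth activations are given in [1, 9].

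The order $O(\Pi)$ for the Betti numbers already follows from counting cells. To our knowledge, the sharp constants, the joint inequality for networks, and Lemmas 2 and 3 are new.

## 3 Homological Structure of ReLU Networks

Let $\sigma$ be the coordinatewise ReLU, let the $f_i$ be affine maps, and let
$$F=f_{L+1}\circ\sigma\circ f_L\circ\cdots\circ\sigma\circ f_1:\mathbb R^d\to\mathbb R^c,\qquad L\ge1.$$
A final softmax does not change the order of the outputs, so we omit it. By symmetry we consider class $c$. Its *margins* are $g_p=F_c-F_p$ for $p<c$, and its *class region* is
$$S=\{x\in U: g_p(x)\ge0\text{ for all }p\},\qquad U=\mathbb R^d\ \text{ or }\ U=\mathbb R^d_{\ge0}.$$
Any $c-1$ affine functions of the last hidden layer can serve as the margins.

The set $S$ consists of the points where the class wins strictly, together with the ties that [21] takes as its boundary. To obtain the pre-image of a class on an intermediate layer, as in [21], take that layer as the input and the orthant as $U$.

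### 3.1 Polyhedral Structure of Dense Layers

We state three lemmas here and prove them in the appendix. The first replaces an arbitrary network by a generic one. Its parts (a) and (b) are versions of results in [10, 16].

When a network is restricted to a $d$-simplex $T$, we add the $d+1$ affine functions defining $T$ to the sign vector. A cell is *interior* if it lies in $\operatorname{int}T$.

**Lemma 1.** *For every $F$ there are a $d$-simplex $T$ and a network of the same architecture, with margins $g'_p$, such that*
$$Y=\{x\in\operatorname{int}T: g'_p(x)>0\text{ for all }p\}$$
*satisfies $b_k(S)\le b_k(Y)$ for all $k$. The cells of the new network in $T$ have the following properties.*

*(a) They are the relatively open faces of a subdivision of $T$ into polytopes. A cell of codimension $k$ has exactly $k$ zeros. If it is interior, all $3^k$ ways of reassigning these entries give cells, and these are exactly the cells whose closure contains it.*

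*(b) Let $A_k$ be the $\mathbb F_2$-span of the interior cells of codimension $k$. Let $\partial C$ be the sum of the cells that have $C$ as a facet. Then $A$ is a chain complex with the homology of a point. The cells meeting $Y$ span a subcomplex $A(Y)$ with homology $H_*(Y;\mathbb F_2)$.*

*All of this remains true after adding sufficiently small linear functions to the $g'_p$.*

The second lemma says that consecutive layers of similar width realize only an exponentially small fraction of their joint activation patterns.

**Lemma 2.** *If $n_1\ge\dots\ge n_L$, then for every input dimension the number of activation regions is at most $2^L\cdot1.14^{\,n_1}\cdot1.976^{\,N}$.*

The third lemma says that in fixed dimension, one layer can fold almost as many regions onto each other as $n$ hyperplanes can create. For large $n$, put $B=\lfloor\sqrt n\rfloor$ and let $m$ be the largest even integer with $m\le B-4$. Define
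$$M(n)=\binom Bd m^d=\left(1-O_d(n^{-1/2})\right)\Phi_d(n).\tag{2}$$

**Lemma 3.** *Let $n$ be large in terms of $d$, and let $Z\subset\mathbb R^d$ be compact. There are a network $G:\mathbb R^d\to\mathbb R^d$ with one hidden layer of width $n$ and $M(n)$ disjoint open sets with the following property. On each set, $G$ agrees with an invertible affine map, and the image of the set contains $Z$.*

### 3.2 Betti Numbers of the Class Regions

Lemma 1 bounds $b_k$ by the number of cells of codimension $k$. This gives the first theorem.

**Theorem 1.** *For every architecture, every number of classes and every $k$,*
$$b_k(S)\le\binom Nk2^{-k}\,\Pi\le\binom Nk2^{N-k}.$$
*If $n_1\ge\dots\ge n_L$, then also*
$$b_k(S)\le\binom Nk2^{L-k}\cdot1.14^{\,n_1}\cdot1.976^{\,N}.$$

For sharp constants we sweep through $A$ one vertex at a time. Sweeping by a linear function leaves a small simplicial complex at each vertex, which gives a joint inequality for the Betti numbers. With two classes we also sweep by the margin. Comparing the two sweeps gains the factor $2^{-d}$. The matching examples come from Lemma 3.

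Put
$$\eta=\sum_{i=1}^L n_i^{-1/2}.$$
From now on, constants in $O(\cdot)$ depend only on $d$. Maxima are taken over all weights and biases of the given architecture.

**Theorem 2.** *For every $d\ge1$ there is $\eta_0>0$ such that the following hold for all depths and widths with $\eta\le\eta_0$.*

*(i) For $c=2$ and $0\le k\le d-1$,*
$$\max b_k(S)=\left(2^{-d}\binom{d-1}{k}+O(\eta)\right)\Pi.$$

*(ii) For every $c$, every network satisfies*
$$\sum_{k=0}^{d-1}\frac{b_k(S)}{\binom{d-1}{k}}\le\left(1+O(1/n_L)\right)\Pi.\tag{3}$$
*Conversely, let $c\ge d\,2^d\ln n_L+2$, and let $\alpha_0,\dots,\alpha_{d-1}\ge0$ have sum 1. Then some network satisfies, for all $k$ simultaneously,*
$$b_k(S)\ge\left(\alpha_k\binom{d-1}{k}-O(\eta)\right)\Pi.$$

*(iii) For every $c\ge2$,*
$$\max b_0(S)=\left(2^{-\max(d+2-c,\,0)}+O(\eta)\right)\Pi.$$

**Theorem 3.** *Under the same hypothesis, the maximal number of linear regions of a network with scalar output is $(1-O(\eta))\,\Pi$.*

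For fixed $L$, the hypothesis holds once all widths are large. The depth may also grow, provided $\eta$ stays small. Under the hypothesis, $\Pi=(1+O(\eta))\prod_i n_i^d/d!$.

## 4 Consequences for Architecture Selection

### 4.1 Expression Ability

Suppose a class has Betti numbers $\beta_0,\dots,\beta_{d-1}$. By (3), a wide network can have this class as a class region only if
$$\prod_i\frac{n_i^d}{d!}\ \ge\ (1-O(\eta))\sum_k\frac{\beta_k}{\binom{d-1}{k}}.$$
With enough classes, this is also the asymptotic threshold for producing a region whose Betti numbers are at least the $\beta_k$. Reaching the threshold does not guarantee that a particular data set can be fitted.

Theorem 2(ii) also gives the largest sum of Betti numbers over all $c$. It is asymptotic to $\binom{d-1}{\lfloor(d-1)/2\rfloor}\Pi$.

The number of classes has a bounded effect. For each $k$, going from two classes to arbitrarily many multiplies the maximum by $2^d$ asymptotically. For $b_0$, each new class doubles the maximum until $c=d+2$, and further classes do not change the leading term.

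### 4.2 Interpretation of the Bounds

The first term of (1) is at least $3^{d+N}-1$. Theorem 1 bounds the *sum* of all Betti numbers by $3^N$, and each fixed $b_k$ by $N^k2^N$. Neither bound needs monotone widths or full-rank weights.

Now let $d=n_1=\dots=n_L=w$. Since $\sum_{k\le w}\binom{wL}{k}\le(eL)^w$, Theorem 1 gives
$$\sum_kb_k(S)\le2^L(1.14\,eL)^w\,1.976^N=(1.976+o(1))^N\qquad(w,L\to\infty).$$
In this regime the upper bound on regions in [20], on which [5] relies, is at least $\binom{w}{\lfloor w/2\rfloor}^L=(2-o(1))^N$. So the gain is exponential even for $b_0$.

We have not built on the polynomial bound of [21, Theorem 1], because it needs a correction. Composing $L$ activations of degree $r$ gives degree $r^L$, not $rL$. For example, take width 2, $L=11$, the activation $P(t)=t^2-2$ and the margin $P^{\circ11}(x_1)$. This polynomial has $2^{11}$ simple real roots, so $b_0=1025$. The stated bound is $22\cdot43=946$.

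## 5 Conclusion and Future Work

For wide ReLU networks in fixed dimension, we have found the leading term of each maximal Betti number, with two classes and with many. We have also found the leading term of the maximal number of linear regions.

Three questions remain open. First, for $k\ge1$ and fixed $c\ge3$, our results only place $\max b_k/\Pi$ asymptotically between $2^{-d}\binom{d-1}{k}$ and $\binom{d-1}{k}$. Second, we do not know whether (3) holds with an extra factor $2^{-d}$ when $c=2$. Third, we do not claim that the base 1.976 is optimal.

## A Appendix

The classical facts (R1)–(R3) are stated in A.4.

### A.1 Proof of Lemma 1

**Perturbation.** The set $S$ is a finite union of polyhedra, so its homology is finite-dimensional. Choose a simplex $T_0\subset U$ containing cycles that represent a basis, and put $X=S\cap T_0$. Then $b_k(S)\le b_k(X)$ for all $k$.

The compact polyhedron $X$ is a retract of an open set $\mathcal O\subset\mathbb R^d$. By compactness, there are $\varepsilon>0$ and a simplex $T$ with $T_0\subset\operatorname{int}T$ such that
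$$\{x\in T:g_p(x)\ge-2\varepsilon\text{ for all }p\}\subset\mathcal O.$$
If $g_p<g'_p<g_p+2\varepsilon$ on $T$, then $X\subset Y\subset\mathcal O$. In that case $X$ is a retract of $Y$, and $b_k(X)\le b_k(Y)$. So we may add $\varepsilon$ to the margins, perturb all hidden biases slightly, and add small linear functions to the margins.

**Part (a).** Treat the functions defining $T$ as neurons of layer 0 with no outgoing weights. Let $z_u$ be the pre-activation of neuron $u$. For a sign vector $s$, define the affine function $z_u^s$ by replacing each ReLU by the identity where $s$ is $+$, and by zero elsewhere.

Induction over the layers shows that, for each $x$,
$$\operatorname{sign}z_u(x)\in\{0,s_u\}\ \ \forall u\quad\Longleftrightarrow\quad\operatorname{sign}z^s_u(x)\in\{0,s_u\}\ \ \forall u,$$
and that in this case $z_u(x)=z_u^s(x)$ for all $u$. Hence the cell $C_s$ is the relatively open polytope $\{\operatorname{sign}z_u^s=s_u\ \forall u\}$. Its closure is the union of the cells obtained by changing entries of $s$ to zero.

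We choose the biases so that, for every $s$, any of the functions $z^s_u$ with a common zero have independent gradients. To see that this is possible, note that the gradients do not depend on the biases. For each $s$ and each dependent set of gradients, fix a nontrivial relation $\sum\lambda_u\nabla z_u^s=0$.

- If only layer 0 occurs in the relation, then all $d+1$ functions defining $T$ occur. They have no common zero.
- Otherwise, $\sum\lambda_uz^s_u$ is constant in $x$ and affine in the biases. The bias of a deepest neuron with $\lambda_u\ne0$ has coefficient $\lambda_u$. So the constant is nonzero outside a hyperplane of biases.

It therefore suffices to avoid finitely many hyperplanes.

Now let $x\in C_t$, let $I$ be the set of zeros of $t$, and let $s$ agree with $t$ outside $I$. The functions $z_u^s$ with $u\in I$ vanish at $x$, so their gradients are independent. They can thus take the signs $s_u$ arbitrarily close to $x$, while the other signs stay fixed. Taking $s=t$ also shows that $C_t$ has codimension $|I|$. This proves (a).

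**Part (b).** Each nonempty $Y\cap C$ is a relatively open convex set of the same dimension as $C$. Filter $Y$ by the closed unions of the pieces of dimension at most $0,1,\dots,d$. This computes $H_c^*(Y;\mathbb F_2)$ by a cochain complex with one generator for each piece, in the degree of its dimension.

If $C$ is a facet of $C'$, then $Y\cap(C\cup C')$ is a half-space near each point of $Y\cap C$, so the incidence number is 1. All other incidence numbers are 0. Graded by codimension, this complex is $A(Y)$. Poincaré duality gives $H_c^{d-k}(Y)\cong H_k(Y)$. The same argument for $\operatorname{int}T$ gives the claim about $A$. ∎

### A.2 Proof of Lemma 2

Consider consecutive hidden layers of widths $n$ and $n'$, joined by $y\mapsto Wy+\beta$. Let $P$ be the number of pairs $(I,s)$ such that some $y\in\mathbb R^n_{\ge0}$ with support $I$ has $\operatorname{sign}(Wy+\beta)=s\in\{\pm\}^{n'}$. The two layers have at most $P$ joint zero-free sign patterns.

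Choose a witness $y$ for each pair. Choose $\rho$ larger than the coordinate sum of every witness, and put $\Delta=\{y\ge0,\ \sum y_i\le\rho\}$. The witnesses survive small changes of $(W,\beta)$. So we may assume that the hyperplanes $H_1,\dots,H_{n'}$ of the second layer and the facet hyperplanes of $\Delta$ are in general position.

For $J\subset\{1,\dots,n'\}$ of size $j$, put $\Delta_J=\Delta\cap\bigcap_{u\in J}H_u$. This set is empty or a simple polytope of dimension $D=n-j$ with at most $n+1$ facets. Distinct open faces of $\Delta$ that meet $\Delta_J$ give distinct faces of $\Delta_J$. Applying (R1) to each open face of $\Delta$, we get
$$P\le\sum_J\#\{\text{nonempty faces of }\Delta_J\}.$$
By (R2), the term for $J$ is at most
$$2\sum_{i\le D/2}\binom{j+i}{i}2^{D-i}\le2\cdot2^D\left(\tfrac54\right)^{D/2}\sum_{i\ge0}\binom{j+i}{i}\left(\tfrac25\right)^i=2\cdot5^{D/2}\left(\tfrac53\right)^{j+1}.$$
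Put $\mu=(\sqrt5+5/3)^{1/2}<1.976$ and $\omega=\sqrt5/\mu$, so that $1<\omega<1.14$. Summing over $J$ gives
$$P\le\tfrac{10}{3}\,5^{n/2}\left(1+\tfrac{\sqrt5}{3}\right)^{n'}=\tfrac{10}{3}\,\mu^{n+n'}\omega^{n-n'}.$$

Multiply this bound over the pairs of layers $(1,2),(3,4),\dots$. An unpaired last layer contributes at most $2^{n_L}\le(\mu\omega)^{n_L}$. The total exponent of $\omega$ is $n_1-n_2+n_3-\cdots\le n_1$, and $(10/3)^{L/2}\le2^L$. ∎

### A.3 Proof of Lemma 3

Let $\chi:\mathbb R\to\mathbb R$ be continuous and affine between consecutive integers, with $\chi(i)=(-1)^i$ for $0\le i\le m$ and $\chi=0$ outside $(-1,m+1)$. It is a linear combination of the $m+3$ functions $\sigma(t-i)$, $-1\le i\le m+1$.

Take affine functions $\ell_1,\dots,\ell_B$ on $\mathbb R^d$ in general position. For each set $J$ of $d$ indices, the $\ell_a$ with $a\in J$ have a unique common zero $x_J$, and no other $\ell_a$ vanishes there. For $\tau>0$ put
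$$y_a=\tau\ell_a(x),\qquad\chi_a=\chi(y_a),\qquad Q_J=\{x:0\le y_a\le m\text{ for all }a\in J\}.$$
Computing all the $\chi_a$ takes $B(m+3)\le n-B$ neurons.

We call $Q_J$ a *block*. The coordinates $(y_a)_{a\in J}$ identify it with $[0,m]^d$. As $\tau\to\infty$, it shrinks to $x_J$. So for large $\tau$ the blocks are disjoint, and
$$\chi_a=0\text{ on a neighborhood of }Q_J\text{ whenever }a\notin J.\tag{4}$$

Choose $w_1,\dots,w_B\in\mathbb R^d$ such that any $d$ of them are independent, and put $G=\sum_a\chi_aw_a$. By (4), $G$ maps each of the $m^d$ open unit subcubes of $Q_J$ affinely and bijectively onto $\sum_{a\in J}(-1,1)w_a$. This set is a neighborhood of 0. After scaling the $w_a$, all these neighborhoods contain $Z$. There are $\binom Bdm^d=M(n)$ subcubes in total. ∎

### A.4 Related Results

**(R1) Arrangements [15].** Any $n$ affine functions on $\mathbb R^e$ realize at most $\Phi_e(n)$ zero-free sign vectors, and at most $\Psi_e(n)=\sum_{j\le e}2^j\binom nj$ sign vectors in all. On a relatively open convex set, the number of zero-free sign vectors is at most the number of subsets of the functions with a common zero in that set, the empty subset included. Applying the count of regions layer by layer shows that a network has at most $\Pi$ activation regions and at most $\Pi$ linear regions [18].

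**(R2) Upper bound theorem [17].** A simple $D$-polytope with at most $D+j+1$ facets has $\sum_{i=0}^Dh_i2^i$ nonempty faces, itself included. Its $h$-numbers satisfy $h_i=h_{D-i}\le\binom{j+i}{i}$ for $i\le D/2$.

**(R3) Nerve theorem [2].** If all nonempty intersections in a finite family of compact polyhedra are contractible, then their union is homotopy equivalent to the nerve of the family.

### A.5 Related Lemmas

In the setting of Lemma 1, call a cell a *wall cell* if it lies in $\partial T$ or some neuron of the first $L-1$ layers vanishes on it. Call the vertices that are not wall cells *inner*. Let $E$ be the number of wall cells and $V$ the number of inner vertices.

**Lemma 4.** *If all widths are large in terms of $d$, then $V\le\Pi$ and $E=O(\Pi/n_L)$, uniformly in $L$.*

*Proof.* Put $\Pi_i=\prod_{h\le i}\Phi_d(n_h)$. An inner vertex is determined by an activation region of the first $L-1$ layers and $d$ neurons of the last layer. Hence $V\le\Pi_{L-1}\binom{n_L}{d}\le\Pi$.

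Let $E_i$ count the cells of dimension less than $d$ defined by $T$ and the first $i$ layers. Then $E_0\le2^{d+1}$, and (R1) gives
$$E_i\le\Psi_d(n_i)\Pi_{i-1}+\Psi_{d-1}(n_i)E_{i-1}.$$
We have $\Psi_d\le2^d\Phi_d$, and $\Psi_{d-1}(n)=O(\Phi_d(n)/n)$ is at most $\Phi_d(n)/2$ for large $n$. By induction, $E_i\le2^{d+1}\Pi_i$. Therefore $E\le\Psi_{d-1}(n_L)E_{L-1}=O(\Pi/n_L)$. ∎

The next lemma follows from [3] and the LYM inequality. We include a direct proof.

**Lemma 5.** *Let $\Delta$ be a family of subsets of $\{1,\dots,d\}$ that is closed under taking subsets. Form the $\mathbb F_2$-complex with a generator of degree $|I|$ for each $I\in\Delta$ and with $\partial I=\sum_{i\in I}(I\setminus i)$. Then its homology satisfies $\sum_{k<d}\dim H_k/\binom{d-1}{k}\le1$.*

*Proof.* Let $a_k$ be the number of $k$-sets in $\Delta$, and let $r_k$ be the rank of $\partial$ in degree $k$. Some element $i$ lies in at least $ka_k/d$ of these sets. Their boundaries are independent, because $I\setminus i$ is the only term of $\partial I$ that omits $i$. So $r_k\ge ka_k/d$, and
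$$\frac{\dim H_k}{\binom{d-1}{k}}=\frac{a_k-r_k-r_{k+1}}{\binom{d-1}{k}}\le\frac{a_k}{\binom dk}-\frac{a_{k+1}}{\binom d{k+1}}.$$
The sum telescopes to at most $a_0\le1$. ∎

**Lemma 6.** *Divide a $d$-cube $Q$ into $q^d$ equal closed subcubes, and let $0\le k<d$. Suppose that $Z\subset Q$ meets each subcube in a convex polytope. Suppose also that $Z$ meets a nonempty intersection of subcubes exactly when that intersection has codimension at most $k$. Then*
$$b_k(Z)-b_k(Z\cap\partial Q)\ge\binom{d-1}{k}q^d-O(q^{d-1}).$$

*Proof.* Let $K$ be the $k$-skeleton of the cubical grid whose vertices are the centers of the subcubes. An intersection of subcubes of codimension $j$ misses $K$ if $j>k$. Otherwise it meets $K$ in a set that is star-shaped about the center of that intersection. So the subcubes induce covers of $Z$ and $K$ with the same nerve, and $Z\simeq K$ by (R3).

As the $k$-skeleton of a contractible complex, $K$ has reduced homology only in degree $k$. It has $\binom dj(q-1)^jq^{d-j}$ cells of dimension $j\le k$. Its Euler characteristic gives
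$$b_k(K)=\sum_{j\le k}(-1)^{k-j}\binom djq^d+O(q^{d-1})=\binom{d-1}{k}q^d+O(q^{d-1}).$$
Finally, $Z\cap\partial Q$ is a union of $O(q^{d-1})$ convex polytopes, each meeting $O(1)$ others. By (R3), its Betti numbers are $O(q^{d-1})$. ∎

### A.6 Proofs of Main Theorems

#### Proof of Theorem 1

Apply Lemma 1, and let $R$ be the number of $d$-dimensional cells. Each interior cell of codimension $k$ lies in the closure of $2^k$ of them. It is determined by any one of these together with its set of $k$ zeros. Hence
$$b_k(S)\le\dim A_k\le\binom Nk2^{-k}R.$$
Now use $R\le\Pi\le2^N$, or Lemma 2. ∎

#### Proof of Theorem 2: upper bounds

Choose $\eta_0$ so small that all widths are large enough for Lemma 4. By Lemma 1 it suffices to bound $b_k(Y)$, and we may assume $Y\ne\emptyset$.

**The sweep.** Let $\varphi:T\to\mathbb R$ be affine on each closed cell and take distinct values at the vertices. Assign each interior cell to the vertex of its closure where $\varphi$ is largest.

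If $C$ is assigned to $v$, then every cell in $\partial C$ is assigned to $v$ or to a higher vertex. So the cells assigned to the $i$ highest vertices span a subcomplex, for every $i$. This filters $A$, with one quotient $A^v$ for each vertex $v$. It also filters $A(Y)$, with quotients $A^v(Y)$. Each quotient has dimension at most $3^d$. The wall vertices therefore contribute $O(E)$ to every sum below.

Near an inner vertex $v$, the $d$ vanishing pre-activations are affine coordinates. The adjacent cells correspond to the sign vectors in $\{+,0,-\}^d$. Such a cell is assigned to $v$ exactly when $\varphi$ decreases along all of its edges leaving $v$.

**Part (ii).** Take $\varphi$ to be a generic linear function. At an inner vertex $v$, exactly one direction of each coordinate axis descends. So for each $I\subset\{1,\dots,d\}$, exactly one cell with zero set $I$ is assigned to $v$.

Since $Y$ is open, the sets $I$ whose cell meets $Y$ form a family closed under taking subsets. Thus $A^v(Y)$ is a complex as in Lemma 5. By subadditivity,
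$$\sum_k\frac{b_k(Y)}{\binom{d-1}{k}}\le V+O(E).$$
Lemma 4 now gives (3). The same sweep counts the cells:
$$\sum_k\dim A_k\,t^k=V(1+t)^d+O(E).\tag{5}$$
Here and in (6), the error is a polynomial of degree at most $d$ with coefficients $O(E)$.

**Part (i).** Add a small generic linear function to the single margin $g'$, so that its values at the vertices are distinct. Take $\varphi=g'$.

At an inner vertex $v$, suppose that $d_-$ axes descend in both directions, $d_+$ axes ascend in both directions, and $d_0$ axes have one direction of each kind. Then $A^v$ is a tensor product with one factor for each axis:

| Axis | Factor (degree 1 → degree 0) | Cell count | Homology |
|---|---|---|---|
| both descend | $\mathbb F_2\hookrightarrow\mathbb F_2^2$ | $2+t$ | $\mathbb F_2$ in degree 0 |
| both ascend | $\mathbb F_2\to0$ | $t$ | $\mathbb F_2$ in degree 1 |
| one of each | $\mathbb F_2\xrightarrow{\ \cong\ }\mathbb F_2$ | $1+t$ | zero |

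So $A^v$ is acyclic if $d_0>0$. If $d_0=0$, its homology is one-dimensional and lies in degree $d_+$. Let $\gamma_i$ be the number of inner vertices with $d_0=0$ and $d_+=i$.

Count the cells by this sweep and compare with (5), as in the classical argument for $h$-numbers of polytopes:
$$\sum_{v\text{ inner}}(2+t)^{d_-}t^{d_+}(1+t)^{d_0}=V(1+t)^d+O(E).$$
Substitute $t=2z/(1-z)$ and multiply by $(1-z)^d$. This gives
$$\sum_{v\text{ inner}}2^{d-d_0}z^{d_+}(1+z)^{d_0}=V(1+z)^d+O(E).\tag{6}$$
Divide by $1+z$ as a power series and take the coefficient of $z^k$. The vertices with $d_0>0$ contribute nonnegative amounts. Therefore
$$2^d\sum_{i\le k}(-1)^{k-i}\gamma_i\le\binom{d-1}{k}V+O(E).\tag{7}$$

An interior cell meets $Y$ exactly when $g'>0$ at its assigned vertex. So $A(Y)$ is a member of the filtration, and $A/A(Y)$ is filtered with the remaining $A^v$ as quotients. By subadditivity,
$$\nu_k(A(Y))+\nu_k(A/A(Y))\le\sum_v\nu_k(A^v)=\sum_{i\le k}(-1)^{k-i}\gamma_i+O(E).\tag{8}$$
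Since $A$ has the homology of a point, $H_0(A/A(Y))=0$ and $H_i(A/A(Y))\cong\widetilde H_{i-1}(Y)$ for $i\ge1$. The left side of (8) is thus $b_0(Y)$ for $k=0$, and $b_k(Y)+(-1)^k$ for $k\ge1$. Together with (7) and Lemma 4, this gives
$$b_k(Y)\le\left(2^{-d}\binom{d-1}{k}+O(1/n_L)\right)\Pi.$$

**Part (iii).** Every component of $Y$ meets a $d$-cell. By convexity, each $d$-cell meets at most one component. So $b_0(Y)\le\Pi$, which settles the case $c\ge d+2$.

Let $c<d+2$. For each component choose a $d$-cell $C$ that meets it, and maximize $\lambda$ over the polyhedron
$$\{(x,\lambda):x\in\overline C,\ \lambda\le g'_p(x)\text{ for all }p\}.$$
The maximum is positive and is attained at a vertex $(x,\lambda)$. There, $d+1$ independent constraints are tight, and at most $c-1$ of them come from margins. Hence $x$ lies in a cell of codimension at least $d+2-c$.

If $x\in\partial T$, then $\overline C$ contains a wall cell. This happens for at most $3^dE$ components. Otherwise $x$ belongs to the component, which then meets at least $2^{d+2-c}$ of the $d$-cells. Therefore $b_0(Y)\le2^{-(d+2-c)}\Pi+O(E)$. ∎

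#### Proof of Theorem 2: lower bounds

In the last hidden layer we use the functions $\chi_a$ and the blocks $Q_J$ of A.3, with $n=n_L$. At least $B\ge2d$ neurons of this layer remain free.

We build the earlier layers backwards. For layer $L-1$, apply Lemma 3 with $Z$ the union of the blocks. This produces $M(n_{L-1})$ copies of each block. For layer $L-2$, apply it with $Z$ the union of these copies, and so on. The affine output map of each $G$ is absorbed into the following layer. Finally, translate the input so that all copies lie in the interior of $U$.

Each block now has $\Lambda=\prod_{i<L}M(n_i)$ copies in the input space, and all copies are disjoint. Near each copy, the folding is an invertible affine map that carries the copy onto its block. By (2),
$$\Lambda\binom Bdm^d=\prod_{i\le L}M(n_i)=(1-O(\eta))\,\Pi.\tag{9}$$

Let $\mathcal Q$ be the union of any set of copies. The Mayer–Vietoris sequence for $S\cap\mathcal Q$ and $S\setminus\operatorname{int}\mathcal Q$ gives
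$$b_k(S)\ge\sum_{\text{copies }Q\subset\mathcal Q}\big(b_k(S\cap Q)-b_k(S\cap\partial Q)\big).\tag{10}$$
It remains to choose the margins.

**Part (i).** Take the margin $2k+1-d-\sum_a\chi_a$. On $[0,m]$ we have $\chi=2\delta-1$, where $\delta$ is the distance to the nearest odd integer. By (4), the class region in a block $Q_J$ is
$$\sum_{a\in J}\delta(y_a)\le k+\tfrac12.$$
Divide the block into subcubes of side 2. The left side is convex on each subcube, and its minimum on an intersection of codimension $j$ is $j$. So Lemma 6 applies with $q=m/2$. Then (9) and (10) give
$$b_k(S)\ge\left(2^{-d}\binom{d-1}{k}-O(\eta)\right)\Pi.$$

**Part (ii).** We first choose $c-1$ vectors $\epsilon\in\{\pm1\}^B$ whose restrictions to every $d$-set include all $2^d$ patterns. The standard argument for such families [14] applies: a uniformly random choice fails with probability at most
$$\binom Bd2^d(1-2^{-d})^{c-1}<n_L^d\,e^{-(c-1)/2^d}<1.$$

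Choose a linear function $\ell$ with distinct values at the points $x_J$. For large $\tau$, the intervals $\ell(Q_J)$ are disjoint. Order the blocks along $\ell$ and split them into consecutive groups $0,\dots,d-1$, where group $k$ has $\alpha_k\binom Bd+O(1)$ blocks. With at most $2d$ of the free neurons, compute a piecewise linear function $\theta$ of $\ell$ that equals $k$ on every block of group $k$.

Take the margins $\theta+\frac12-\sum_a\epsilon_a\chi_a$, one for each chosen $\epsilon$. In a block of group $k$, the class region is
$$\sum_{a\in J}|\chi(y_a)|\le k+\tfrac12.$$
The left side is convex on each unit subcube, and its minimum on an intersection of codimension $j$ is $j$. So Lemma 6 applies with $q=m$. For each $k$, apply (10) to the copies of the blocks in group $k$, and use (9). This gives the stated bounds.

**Part (iii).** The case $c=2$ is part (i). Adding constant positive margins reduces $c>d+2$ to $c=d+2$. So let $r=c-2\in\{1,\dots,d\}$.

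Choose $v_1,\dots,v_B\in\mathbb R^r$ such that any $r$ of them are independent. For a large number $\kappa$, put
$$h=\sum_a\chi_a-\left(d-r-\tfrac12\right),\qquad u=\sum_a\kappa^a\chi_av_a\in\mathbb R^r.$$
Take the $c-1$ margins $h+u_1,\dots,h+u_r$ and $h-\sum_iu_i$. In a block $Q_J$, call the $r$ largest indices of $J$ *high* and the others *low*.

Consider a point of the class region in this block. Adding the margins gives $h\ge0$. Also $h\le r+\frac12$, so $u$ is bounded independently of $\kappa$. Solve the definition of $u$ for the quantities $\kappa^a\chi_a$ with $a$ high. This shows that each high $\chi_a$ tends to 0 uniformly as $\kappa\to\infty$. For large $\kappa$ we therefore have $|\chi_a|<1/(4d)$ for high $a$. Then $h\ge0$ forces $\chi_a\ge1/4$ for low $a$.

It follows that the class region avoids the hyperplanes $y_a\in\mathbb Z$ for high $a$, and the hyperplanes $y_a\in2\mathbb Z+1$ for low $a$.

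The class region also meets every unit subcube. Indeed, $(\chi_a)_{a\in J}$ takes every value in $[-1,1]^J$ on such a subcube. Set the low values equal to 1, and determine the high values from $u=0$. For large $\kappa$, these again have absolute value less than $1/(4d)$. All margins then equal $h\ge1/4$.

The avoided hyperplanes enclose $m^r(m/2-1)^{d-r}$ disjoint open boxes in each block. Each box meets the class region, and its boundary does not. So every copy of a box contains a component of $S$. By (9),
$$b_0(S)\ge\left(2^{-(d-r)}-O(\eta)\right)\Pi,$$
and $d-r=d+2-c$. ∎

#### Proof of Theorem 3

The upper bound $\Pi$ is in (R1). For the lower bound, use the network above with the scalar output $\sum_a\chi_a$. By (4), near a block $Q_J$ this function is $\sum_{a\in J}\chi(y_a)$. The slope of $\chi$ changes at each of $0,1,\dots,m$. So the function is affine on each open unit subcube, and is not affine near any point of the subcube's boundary. Every copy of such a subcube is therefore a linear region. By (9), there are $(1-O(\eta))\,\Pi$ of them. ∎
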